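# Belief Revision, Minimal Change and Tractability: Tight Exponents for the AGM Postulates unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that deleting $k$ of the $n$ sentences of a knowledge base would make it consistent with new information. We determine how many sentences an efficient revision operator can be guaranteed to keep if it satisfies all the AGM postulates. The answer is $\min\{n,(n/k)^2\}$ when conflicts involve at most two sentences, and $n/k$ when they may involve three, up to factors $n^\varepsilon$ and additive constants. The best approximation ratios for minimal change therefore have exponents $1/2$ and $1$, whereas ratios $2$ and $3$ are attainable without the two supplementary postulates. The operators achieving these guarantees exist in every satisfaction system, and are efficient given a consistency test. Their optimality assumes $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. It holds against operators whose results can be queried in polynomial time, in logics able to state independent facts and arbitrary conflicts between them. These include propositional logic, Horn logic and $\mathcal{ALC}$.

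## 1. Introduction

Belief revision incorporates new information into a knowledge base while giving up as little as possible. Minimality has two standard meanings. The AGM postulates [2, 15] require the responses to different inputs to be coherent with one another. Quantitative criteria require each response to alter few sentences.

Aiguier, Atif, Bloch and Hudelot [1] bring both meanings to arbitrary satisfaction systems. Their operators relax sentences until consistency is restored. They minimize the number of relaxation steps, and obey a further condition designed to secure the supplementary postulates (G5) and (G6). The authors observe that these requirements pull in different directions, so that applications need a compromise. They leave computational complexity for future work.

Here we determine the best compromise available to an efficient operator. Any two of the three requirements of coherence, approximate minimality and efficiency are easy to meet when conflicts are small. The following table shows what happens when all three are imposed. The base has $n$ sentences, and $k$ deletions suffice. The ratio compares the number of sentences lost with the least possible number.

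| Largest conflict | Sentences kept under all postulates | Best ratio under all postulates | Ratio without (G5), (G6) |
|---|---|---|---|
| $1$ | $n-k$ | $1$ | $1$ |
| $2$ | $\min\{n,(n/k)^2\}$ | $\sqrt n$ | at most $2$ |
| $d\ge3$ | $n/k$ | $n$ | at most $d$ |

The two middle columns are tight up to factors $n^\varepsilon$ and additive constants, for the logics and the notion of tractability of Section 2.2, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Thus, for binary conflicts, the postulates square the loss: we construct an operator that loses at most $k^2$ sentences, and the exponent cannot be lowered. For ternary conflicts, the pigeonhole principle is essentially optimal: cut the base into $k+1$ parts and keep one that is undamaged. The lower bounds assume no particular form of the operator. It need not be based on a relaxation, a distance or a transitive preference.

The paper is organized as follows. Section 2 fixes the framework. Section 3 constructs the operators and associates a family of sets with every tractable AGM operator. Section 4 proves the combinatorial theorem on such families that yields the exponents. Section 5 derives the lower bounds and applies them to particular logics. Section 6 discusses related work.

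## 2. Satisfaction systems and conflicts

### 2.1. Knowledge bases and AGM postulates

A *satisfaction system* consists of sentences, models and a satisfaction relation. A model is *trivial* if it satisfies every sentence. A knowledge base is a set of sentences, and is *consistent* if it has a nontrivial model. We use the postulates of [1].

- **(G1)** If $T'$ is consistent, so is $T\circ T'$.
- **(G2)** $Mod(T\circ T')\subseteq Mod(T')$.
- **(G3)** If $T\cup T'$ is consistent, then $T\circ T'=T\cup T'$.
- **(G4)** If $Mod(T')=Mod(T'')$, then $Mod(T\circ T')=Mod(T\circ T'')$.
- **(G5)** $Mod((T\circ T')\cup T'')\subseteq Mod(T\circ(T'\cup T''))$.
- **(G6)** The reverse inclusion holds if $(T\circ T')\cup T''$ is consistent.

An *AGM operator* satisfies all six. A *conflict* of $T$ with $T'$ is a minimal subset of $T$ that is inconsistent with $T'$.

### 2.2. Definitions and examples

Throughout, $V=[n]=\{1,\dots,n\}$.

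**Definition 1 (Fact system).** A *fact system* on $V$ is a satisfaction system with distinguished sentences $\varphi_v$ for $v\in V$, and $\delta_e$ for nonempty $e\subseteq V$. The *pattern* of a model is the set of $v$ for which it satisfies $\varphi_v$. We require that:

1. every subset of $V$ is the pattern of a nontrivial model;
2. a nontrivial model satisfies $\delta_e$ exactly when its pattern does not contain $e$.

**Example 1.**

- In propositional logic, first-order logic and Horn logic with $\bot$, take distinct ground atoms $\varphi_v$ and $\delta_e=(\bigwedge_{v\in e}\varphi_v\Rightarrow\bot)$.
- In the definite Horn logic of [1], use one extra variable and replace $\bot$ by the conjunction of all variables.
- In $\mathcal{ALC}$, take $\varphi_v=(a:A_v)$ and $\delta_e=(a:\neg\sqcap_{v\in e}A_v)$.

Let $T_n=\{\varphi_v:v\in V\}$. A hypergraph $H$ on $V$, with nonempty edges, determines the input $N_H=\{\delta_e:e\in H\}$. Its *rank* is its largest edge size. A set is *independent* if it contains no edge, and is a *transversal* if it meets every edge.

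We write $\mathrm{opt}(H)$ for the least size of a transversal, which is the least number of facts that must be deleted. We write $\mathrm{ret}(H)$ for the number of facts entailed by $T_n\circ N_H$.

For asymptotic statements, a fact system and an operator $\circ$ are fixed for each $n$.

**Definition 2 (Tractability).** The operator is *$d$-tractable* if circuits of size $n^{O(1)}$ decide, given $H$ of rank at most $d$ and $Q\subseteq V$, whether $(T_n\circ N_H)\cup\{\delta_{\{v\}}:v\in Q\}$ is consistent.

For example, a Horn revision operator that computes its output in polynomial time is $d$-tractable for every fixed $d$. The postulates apply to all inputs, but efficiency is required only on inputs of rank at most $d$.

## 3. AGM postulates and tractable revision

### 3.1. Revision operators

**Theorem 1.** *In any satisfaction system there are operators on finite ordered bases $T=\{\varphi_1,\dots,\varphi_n\}$ with the following properties. Here $T'$ is consistent, $k\ge1$ deletions suffice to make $T$ consistent with $T'$, and a consistency test counts as one step.*

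1. *An AGM operator runs in polynomial time and keeps at least $(n-k)/(k+1)$ sentences.*
2. *An AGM operator runs in polynomial time whenever all conflicts have size at most two. It loses at most $1+\binom k2$ sentences and keeps at least $\frac18\min\{n,(n/k)^2\}-2$.*
3. *An operator satisfying (G1)–(G4) runs in polynomial time and loses at most $dk$ sentences whenever all conflicts have size at most $d$.*

*Proof.* Fix a linear order on the subsets of $V$ in which $V$ comes first. Return $T'$ together with the first subset of $T$ consistent with it, or just $T'$ if there is none. Postulates (G1)–(G4) are immediate. If the result is consistent with $T''$, the same subset comes first for $T'\cup T''$. This gives (G5) and (G6).

(1) List the intervals of $V$, including the empty one, by decreasing length. Order sets by the first interval they contain, and then lexicographically, preferring inclusion. To compute the result, find the first consistent interval and extend it greedily. Deleting $k$ elements leaves an interval of length at least $(n-k)/(k+1)$.

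(2) Fix a prime $P$ with $n<P\le2n$. A *test* consists of an interval $J$, an integer $1\le t\le n^2$, and a function
$$h(v)=((av+a')\bmod P)\bmod t,\qquad 0<a<P,\quad 0\le a'<P.$$
A set $A$ *passes* the test if $h$ is injective on $J\setminus A$. In that case $|A|\ge|J|-t$. List the tests by decreasing $|J|-t$. Order sets by the first test they pass, and then lexicographically as before.

Passing a test is a conjunction of clauses "keep $v$ or keep $v'$". Conflicts of size at most two are also clauses of length at most two. The first consistent set is therefore found with polynomially many calls to 2-SAT.

A random $h$ identifies two given elements with probability at most $1/t$ [6]. Hence, if $J$ contains $j$ of the $k$ deleted elements, some test with $t=1+\binom j2$ is passed by a consistent set. Taking $J=V$ gives the first bound, and also the second when $k\le\sqrt n$.

For $k>\sqrt n$, let $\ell=\lfloor n^2/(4k^2)\rfloor$, which we may assume positive. There are at least $n/(2\ell)$ disjoint intervals of length $\ell$. One of them has $j\le2k\ell/n$, and so $\binom j2\le\ell/2$. At least $\ell/2-1$ sentences are kept.

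(3) While the base is inconsistent with $T'$, find a conflict by trying deletions in index order, and remove the whole conflict. The removed conflicts are disjoint, so there are at most $k$ of them. ∎

The first two operators keep maximal consistent subsets, so they are optimal when conflicts have size one. Like the operators of [1], they depend on the syntax of $T$.

### 3.2. From revision operators to down-sets

A *down-set* is a family of subsets of $V$ closed under taking subsets.

**Proposition 1.** *Let $\circ$ be a $d$-tractable AGM operator, with $d\ge2$. For each $0\le t\le n$ there is a down-set $D_t$ such that:*

1. *every member of $D_t$ misses more than $t$ elements of $V$;*
2. *if $X\notin D_t$, some $H$ of rank at most two has $\mathrm{opt}(H)\le|X|$ and $\mathrm{ret}(H)\le t$;*
3. *circuits of size $n^{O(1)}$, with exponent independent of $t$, decide whether a hypergraph of rank at most $d$ has a transversal in $D_t$.*

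*Proof.* For a nonempty down-set $\mathcal A$, revise $T_n$ by $\{\delta_e:e\notin\mathcal A\}$. Let $c(\mathcal A)$ be the lexicographically first pattern of a nontrivial model of the result, now preferring exclusion. It exists by (G1) and belongs to $\mathcal A$ by (G2). Moreover,
$$\mathcal A'\subseteq\mathcal A\ \text{ and }\ c(\mathcal A)\in\mathcal A'\quad\Longrightarrow\quad c(\mathcal A')=c(\mathcal A).\tag{1}$$
Indeed, (G5) and (G6) show that the patterns obtained for $\mathcal A'$ are exactly those obtained for $\mathcal A$ that lie in $\mathcal A'$.

Write $c(H)$ for the value of $c$ on the independent sets of $H$. By (G4), it is the first pattern of $T_n\circ N_H$, so $\mathrm{ret}(H)\le|c(H)|$. For rank at most $d$, it is computed greedily with $n$ of the queries in Definition 2.

Let $B=c(\{A:|A|\le t\})$, and write $\langle A,B\rangle=2^A\cup2^B$. This is the family of independent sets of a hypergraph of rank at most two. Its edges are the singletons outside $A\cup B$ and the pairs joining $A\setminus B$ to $B\setminus A$. Define
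$$D_t=\{X:c(\langle V\setminus X,B\rangle)\ne B\}.$$
By (1), this is a down-set satisfying the first assertion. The hypergraph just described gives the second.

For the third, let $A$ be the value of $c$ on the family consisting of the independent sets of $H$ and the subsets of $B$.

- If $A\subseteq B$, then (1) gives $A=c(2^B)=B$. By (1) again, no transversal of $H$ lies in $D_t$.
- Otherwise $A$ is independent, and (1) gives $A=c(H)=c(\langle A,B\rangle)\ne B$.

Thus $H$ has a transversal in $D_t$ exactly when $V\setminus c(H)\in D_t$. Two evaluations of $c$ decide this. ∎

### 3.3. Tractability and closure

From now on, $(d,b)$ is $(2,2)$ or $(3,1)$, and $r=b+1$.

Consider instances with $\ell$ variables ranging over $[r]$ and a list of forbidden partial assignments, each on at most $d$ variables. For some constant $\gamma_0>0$, it is NP-hard to distinguish the following cases:

- some total assignment contains no forbidden assignment;
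- every partial assignment containing no forbidden assignment leaves at least $\gamma_0\ell$ variables unassigned.

This follows from the PCP theorem in the form given in [11]. For 3-CNF formulas with five occurrences of each variable, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies a fixed fraction of the clauses. For $(d,r)=(3,2)$, use the formula itself, noting that an unassigned variable affects five clauses. For $(d,r)=(2,3)$, let each clause choose one of its literals, and forbid complementary choices.

Fix $0<\gamma\le\gamma_0/12$ with $1/\gamma$ an integer.

**Definition 3 (Closed down-set).** Given $Z\subseteq V$ and *cells* $B_{i,a}\subseteq V$, for $i\in[P]$ and $a\in[r]$, put
$$X_u=Z\cup\bigcup_{i}\ \bigcup_{a\ne u_i}B_{i,a}\qquad\bigl(u\in\{0,\dots,r\}^P\bigr).$$
Thus row $i$ omits cell $u_i$, and omits nothing if $u_i=0$. Cells may overlap or be empty.

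For $m\ge1$, a down-set $D$ is *$(b,m)$-closed* if the following holds for all such data with $P\ge m$. If $X_u\in D$ for at least a fraction $\exp(-P/20)$ of the words in $[r]^P$, then $X_u\in D$ for some word with at least $\gamma P$ zeros.

**Proposition 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Let $\circ$ be a $d$-tractable AGM operator and $0<\varepsilon<1$. For infinitely many $n$, all the down-sets $D_t$ are $(b,n^\varepsilon)$-closed.*

*Proof.* Otherwise, for every large $n$, fix some $D_t$ and data violating the definition.

The Karpovsky–Milman lemma [14] (see also [7, Theorem 1.5]) states that more than $\sum_{i<j}\binom Pi(r-1)^{P-i}$ words of $[r]^P$ must realize all assignments on some $j$ coordinates. By Hoeffding's inequality,
$$\Pr[\mathrm{Bin}(P,1/r)<P/6]\le\exp(-P/18)<\exp(-P/20).$$
Hence the words $u\in[r]^P$ with $X_u\in D_t$ realize all assignments on some set of at least $P/6$ rows.

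Take an instance with $\ell\le n^\varepsilon/12$ variables, and place as many disjoint copies of it as possible on these rows. The copies occupy at least $P/12$ rows. Let $H$ have the following edges:

- the singletons of $Z$;
- the sets formed by choosing one element from each of two different cells of a row;
- the sets formed by choosing one element from each cell named by a forbidden assignment in a copy.

A set $X$ is a transversal exactly when it contains $Z$ and the cells not contained in $X$ form a partial assignment containing no forbidden assignment.

If the instance is satisfiable, some $X_u\in D_t$ is therefore a transversal. In the other case, a transversal in $D_t$ would contain some $X_u$ with at least $\gamma_0P/12$ zeros, contrary to the choice of the data.

Each of the $O(n^d)$ possible edges is either always present, or present exactly when the instance contains a member of a fixed list of forbidden assignments. So $H$ is computed by polynomial-size circuits, and Proposition 1 gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

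## 4. Large members of closed down-sets

In this section $D$ is a nonempty $(b,m)$-closed down-set, $n$ is large, and $L=\ln n$. We show that if $D$ contains all sets of size $k$, it has a member missing only about $m(n/k)^b$ elements. No complexity assumption is used.

The *cost* of a random set $A$ is $-\ln\Pr[A\in D]$. A *$\theta$-random* subset includes each element independently with probability $\theta$.

### 4.1. From random subsets to whole sets

All constants in this subsection are absolute.

**Lemma 1.** *Fix $Z$, and take finitely many independent random rows of $r$ cells. Form $A$ from $Z$ and all the cells except one, chosen uniformly, in each row. Form $A^+$ in the same way, except that each row independently omits nothing with probability $\gamma$. Then $\mathrm{cost}(A^+)=O(\mathrm{cost}(A)+m)$.*

*Proof.* Let $\Delta=\mathrm{cost}(A)<\infty$, and let $P$ be the least multiple of $1/\gamma$ that is at least $20(\Delta+m)$. Randomly permute the cells of each row, and assign the rows independently and uniformly to $P$ groups. Merge each group into one row by taking unions of corresponding cells.

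For a fixed word $u$ without zeros, $X_u$ has the law of $A$. For a fixed word with exactly $\gamma P$ zeros, it has the law of $A^+$.

With probability at least $\exp(-\Delta)/2$, at least a fraction $\exp(-\Delta)/2\ge\exp(-P/20)$ of the words without zeros give members of $D$. Then so does a word with exactly $\gamma P$ zeros, since $D$ is a closed down-set. A union bound over at most $4^P$ words gives $\Pr[A^+\in D]\ge4^{-P}\exp(-\Delta)/2$. ∎

We use the spread theorem of Frankston, Kahn, Narayanan and Park [12]. Suppose that an upward-closed family on at most $2n$ points supports a random set $O$ with $\Pr[G\subseteq O]\le\pi^{|G|}$ for every $G$. Then a $\min\{1,K_0\pi L\}$-random set belongs to the family with probability at least $1/2$, where $K_0$ is absolute.

**Lemma 2.** *Consider at most $2n$ subsets of $V$, called blocks, and let $0<\beta\le1/2$. Suppose that the union of a $\beta$-random selection of blocks has cost at most $\Delta$. Then the union of all but $(L/\beta)^{O(1)}(\Delta+m)$ blocks belongs to $D$.*

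*Proof.* Given a selection rate $\theta$, put $h=\min\{\theta,1-\theta\}$. Turn each block $B$ into a row, which is

- $(B,\emptyset,\dots,\emptyset)$ with probability $h$;
- $(B,\dots,B)$ with probability $\theta-h(1-1/r)$;
- empty otherwise.

Lemma 1 raises the rate from $\theta$ to $\theta+\gamma h/r$, and multiplies the quantity $\mathrm{cost}+m$ by at most a constant. Iterating, we reach rate $1/2$ at cost $\beta^{-O(1)}(\Delta+m)$.

Now suppose that the cost is $\Delta_1$ when blocks are omitted with probability $\pi\le1/2$. Another $O(\ln L)$ steps lower this probability to $\pi'=\pi/L^2$, at cost $\Delta_2\le L^{O(1)}(\Delta_1+m)$.

Let $O$ be the set of omitted blocks, conditioned on the remaining union being in $D$. Choose a maximal $G$ with $\Pr[G\subseteq O]\ge(3\pi')^{|G|}$. This probability is at most $\exp(\Delta_2)\pi'^{|G|}$, so $|G|\le\Delta_2$.

By maximality, conditionally on $G\subseteq O$, the set $O\setminus G$ satisfies the hypothesis of the spread theorem with parameter $3\pi'$. Discard the blocks of $G$. The remaining blocks have cost at most $\ln2$ at omission probability $\pi/2\ge3K_0\pi'L$.

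After $O(L)$ such rounds the omission probability is below $1/(8n)$. Nothing is then omitted with probability at least $3/4$, so the union of all remaining blocks is in $D$. The first round discards $(L/\beta)^{O(1)}(\Delta+m)$ blocks, and each later round discards $L^{O(1)}m$. ∎

Given a sequence of elements of $V$ and a set $A$ of its positions, let $\mathrm{def}(A)$ be the least number of positions to delete from $A$ so that the remaining entries form a member of $D$.

**Lemma 3.** *There is an absolute positive integer $C_1$ with the following property. Partition a set $I$ of at most $2n$ positions into clusters of size at most $q$. Let $A\subseteq I$ be random, with independent traces on the clusters. Suppose that any set of at most $b$ positions of one cluster lies in $A$ with probability at least $\beta$, where $0<\beta\le1/2$. Then*
$$\mathrm{def}(I)\le(qL/\beta)^{C_1}\bigl(\mathbb E\,\mathrm{def}(A)+m\bigr).$$

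*Proof.* Let $\Delta=\mathbb E\,\mathrm{def}(A)$. With probability at least $1/2$, at most $2\Delta$ deletions suffice. There are at most $(2n+1)^{2\Delta}$ such deletion sets. Discard the clusters meeting the one that works most often. On the remaining clusters, $A$ has cost $O(\Delta L+1)$.

Define $A(j,\alpha)$ by letting each cluster independently contribute, with probability $\alpha$, $j$ independent uniform positions, and otherwise nothing. We can realize $A(b,\beta)$ inside $A$. In each cluster draw $b$ positions. If they lie in $A$, an event of probability $\pi\ge\beta$, accept them with probability $\beta/\pi$.

For $j\ge b$, give a contributing cluster $r$ cells. Each cell has $\lfloor j/b\rfloor$ draws of its own, and another $j-b\lfloor j/b\rfloor$ draws are common to all cells. Omitting one cell leaves $j$ draws. Lemma 1 therefore takes us from $A(j,\alpha)$ to $A(j+\lfloor j/b\rfloor,\gamma\alpha)$, multiplying $\mathrm{cost}+m$ by at most a constant.

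Each step multiplies $j$ by at least $4/3$. After $O(\ln 2q)$ steps we have $j\ge2q^2$, and the draws cover the cluster with probability at least $1/2$. Hence whole clusters, selected at rate $\beta(2q)^{-O(1)}$, have cost $(2q)^{O(1)}(\Delta L+m)$. Apply Lemma 2, and note that each discarded cluster has at most $q$ positions. ∎

### 4.2. Dependence on few coordinates

The next lemma will supply the clusters. Fix $0<\eta<1/10$ and a positive integer $K$. Let $p>0$ be sufficiently small in terms of them.

Choose $\tau$ uniformly in $[\eta,1-\eta]$, and let $S'$ be a $\tau$-random subset of a finite set $I$. Obtain $S$ by keeping each element of $S'$ with probability $p/\tau$. Then $S$ is $p$-random and independent of $\tau$. Write $\partial_yg(U)=g(U\cup\{y\})-g(U\setminus\{y\})$.

**Lemma 4.** *Let $g:2^I\to[0,1]$, $f(S)=\mathbb E[g(S')\mid S]$ and $\omega=1-\mathbb Eg(S')$. There is $R\subseteq I$ such that, with constants depending only on $\eta$ and $K$:*

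1. *$|R|=O(\omega/p)$;*
2. *$\mathbb E[(\partial_yg(S'))^2]>p$ for every $y\in R$;*
3. *$\Pr\bigl[\,|f(S)-\mathbb E[f\mid S\cap R]|>\eta/4\,\bigr]=O(p^K\omega)$.*

*Proof.* First fix $\tau$. Expand $g$ in the orthonormal basis formed by products of the variables $(\mathbf 1_{y\in S'}-\tau)/\sqrt{\tau(1-\tau)}$, with coefficients $\hat g(U)$. Its conditional expectation given $S$ is
$$f_\tau=\sum_U\hat g(U)\prod_{y\in U}W_y,\qquad W_y=\sqrt{\frac{1-\tau}{\tau}}\;\frac{\mathbf 1_{y\in S}-p}{1-p}.$$
The $W_y$ are independent, centered and bounded by $\eta^{-1/2}$, with variance $O(p)$. Thus $\mathrm{Var}(f_\tau)=O(p)\,\mathrm{Var}(g)$, and $\mathrm{Var}(g)\le\mathbb E[1-g\mid\tau]$.

Averaging over $\tau$ gives $\mathrm{Var}(f)=O(p\omega)$. The same argument bounds the variance of $f$ by $O(p)$ after any coordinates of $S$ have been fixed.

Put $\ell=2K+2$. For real $z$ and small $p$, the binomial theorem gives
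$$\mathbb E(1+2zW_y)^\ell\le1+O(p)(z^2+z^\ell)\le(1+z^2)^{\ell/2}.$$
By homogeneity and Minkowski's inequality, $\|F_0+W_yF_1\|_\ell^2\le\|F_0\|_\ell^2+\frac14\|F_1\|_\ell^2$ whenever $F_0$ and $F_1$ do not involve $W_y$. Induction on the variables yields
$$\|\partial_yf_\tau\|_\ell^2\le\frac1{\tau(1-\tau)}\sum_{U\ni y}4^{1-|U|}\hat g(U)^2.$$
Let $a_y$ be the average of the right side over $\tau$. Then
$$\|\partial_yf\|_\ell^2\le a_y\le\mathbb E[(\partial_yg(S'))^2],\qquad\sum_ya_y=O(\omega).$$
The set $R=\{y:a_y>p\}$ satisfies the first two assertions.

For the third, start from $\mathbb E[f\mid S\cap R]$ and reveal the other coordinates one at a time. Put $\eta'=\eta/(8K)$. The martingale increment at $y$ has $\ell$-norm at most $\sqrt{a_y}$. So some increment exceeds $\eta'$ in absolute value with probability
$$O\Bigl(\sum_{y\notin R}a_y^{K+1}\Bigr)=O(p^K\omega).$$

Otherwise, a total deviation above $2K\eta'$ requires $K$ successive stopping times, at each of which the martingale has moved by at least $\eta'$ since the preceding one. By the maximal inequality and the variance bounds, the first occurs with probability $O(p\omega)$. Each later one occurs with conditional probability $O(p)$. ∎

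### 4.3. Growth of the cost

Let $\Phi(s)$ be the cost of $s$ independent uniform draws from $V$. Fix $K=4C_1+4$.

The exponent $b$ arises as follows. Draw a sequence conditioned on lying in $D$, and reveal it gradually. The cost pays for each element during the time that it is excluded from later draws. An element excluded from the outset is paid for throughout. One excluded by a single entry is paid for during half of the time on average. Lemma 3 removes every exclusion that needs $b$ or more entries. The cost of a further draw is therefore at most about $b\Phi(s)/s$.

**Lemma 5.** *Let $0<\varepsilon<1$ and $n\ge n_0(\varepsilon)$. Suppose that $s\le n$, $\Phi(s)\le F$ and $mL^{7K}\le F\le s/L$. Then some integer $s'$ with $s<s'\le2s$ satisfies $\Phi(s')\le F\,(s'/s)^{b+\varepsilon}$.*

*Proof.* Constants may now depend on $\varepsilon$. The constant $\eta$ is chosen in Step 2. Put
$$w=\lceil s/L^{6K}\rceil,\qquad\sigma=wF/s,\qquad\zeta=L^{-2K},\qquad w_0=\lceil8w/\zeta\rceil.$$
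Then $mL^K\le\sigma\le w$ and $w_0\le s/4$. We write $\langle\cdot\rangle$ for the average over $x\in V$.

**Step 1: conditional distributions.** Let $X=(X_1,\dots,X_s)$ be uniform among the sequences whose entries form a member of $D$. Its law is invariant under permutations of the positions. For $U\subseteq I=[s-1]$, define
$$\lambda_U(x)=n\Pr[X_s=x\mid X_U].$$
For $U\subseteq U'$ we have $\mathbb E[\lambda_{U'}(x)\mid X_U]=\lambda_U(x)$.

Let $\psi(z)=z\ln z-z+1\ge0$ and $\kappa_j=\mathbb E\langle\psi(\lambda_{[j]})\rangle$. This is $\ln n$ minus the conditional entropy of one entry given $j$ others. Hence the $\kappa_j$ are nonnegative and nondecreasing, and the chain rule gives
$$\sum_{j=0}^{s-1}\kappa_j=\Phi(s)\le F.$$
In particular, $\kappa_j\le2F/s$ for $j\le s/2$.

Draw $S\subseteq S'\subseteq I$ as in Section 4.2, independently of $X$. The identity $\int_0^1\binom{s-1}jz^j(1-z)^{s-1-j}\,dz=1/s$ gives
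$$\mathbb E\kappa_{|S|}\le\mathbb E\kappa_{|S'|}\le\frac F{(1-2\eta)s}.\tag{2}$$
If $p$ is uniform in $[1/L,2/L]$, the same identity shows that $|S|$ takes each value with probability at most $L/s$. By telescoping, we can therefore fix $p$ in this interval so that
$$\mathbb E\bigl[(\kappa_{|S|+w_0}-\kappa_{|S|})\,\mathbf 1_{|S|\le s/4}\bigr]\le2Lw_0F/s^2.\tag{3}$$

**Step 2: bad elements.** For fixed $X$ and $x\in V$, apply Lemma 4 to
$$g_x(U)=\min\bigl\{1,\sqrt{\lambda_U(x)/\eta}\bigr\},$$
obtaining $f_x$, $\omega_x$ and $R_x$. Since $1-g_x(U)\le\psi(\lambda_U(x))/\psi(\eta)$, inequality (2) gives
$$\mathbb E\langle\omega_x\rangle\le\frac F{(1-2\eta)\psi(\eta)s}.\tag{4}$$

Given $X$, call $x$ *bad* if either of the following holds, and *good* otherwise:

- $\mathbb E_{S'}\,g_x(S')<\eta$;
- $b=2$ and $\mathbb E_{S'}\,g_x(S'\cup\{y\})<\eta$ for some $y\in I$.

In the first case $\omega_x\ge1-\eta$. In the second,
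$$\omega_x\ge\mathbb E_{S'}\bigl[\mathbf 1_{y\in S'}\bigl(1-g_x(S'\cup\{y\})\bigr)\bigr]\ge\tfrac12-\eta.$$
So every bad element has $\omega_x\ge1/b-\eta$.

Since $\psi(\eta)\to1$ as $\eta\to0$, we can choose $\eta$ so that the expected fraction of bad elements is at most $(b+\varepsilon/4)F/s$. By Markov's inequality, with probability at least $\varepsilon/10$ this fraction is at most
$$\alpha=(b+\varepsilon/2)F/s=o(1).\tag{5}$$

**Step 3: no position influences many elements.** We claim that, with probability $1-o(1)$,
$$\langle\mathbf 1_{y\in R_x}\rangle=O(L^2/s)\quad\text{for all }y\in I.\tag{6}$$

Fix $y$, and put
$$\theta(U)=1-\bigl\langle\sqrt{\lambda_U\lambda_{U\cup\{y\}}}\bigr\rangle=\tfrac12\bigl\langle\bigl(\sqrt{\lambda_U}-\sqrt{\lambda_{U\cup\{y\}}}\bigr)^2\bigr\rangle.$$
List $I\setminus\{y\}$ in random order, followed by $s$. For $0\le j\le s-2$, let $U_j$ consist of the first $j$ positions, and let $x_j$ be the entry at the next position. Write $\Theta=\sum_j\theta(U_j)$.

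Given the order, $X_y$ and $X_{U_j}$, the entry $x_j$ has law $\lambda_{U_j\cup\{y\}}/n$. Hence
$$\mathbb E\prod_j\frac{\sqrt{\lambda_{U_j}(x_j)/\lambda_{U_j\cup\{y\}}(x_j)}}{1-\theta(U_j)}=1.$$
Let $\pi$ be the law of $X_y$. By Bayes' rule, the product of the ratios under the square roots is $\pi(X_y)$ divided by a conditional probability. It follows that $\mathbb E[\sqrt{\pi(X_y)}\exp(\Theta)]\le1$.

Since $\mathbb E\,\pi(X_y)^{-1/2}\le\sqrt n$, the Cauchy–Schwarz inequality gives $\mathbb E\exp(\Theta/2)\le n^{1/4}$. By Jensen's and Markov's inequalities, $\mathbb E[\Theta\mid X]\le7L$ except with probability $n^{-3}$.

The size of $S'\setminus\{y\}$ takes each value with probability $O(1/s)$, and the set is uniform given its size. By the second assertion of Lemma 4,
$$\langle\mathbf 1_{y\in R_x}\rangle\le\frac2{p\eta}\,\mathbb E_{S'}\,\theta(S'\setminus\{y\})=O(L/s)\,\mathbb E[\Theta\mid X].$$
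A union bound over $y$ proves the claim.

Let $\mathcal E$ be the event that both (5) and (6) hold. Its probability is at least $\varepsilon/20$. On $\mathcal E$, append independent uniform good elements $Y_1,\dots,Y_w$ to $X$, in new positions. Each takes any given value with probability at most $2/n$. Expectations involving $Y$ are restricted to $\mathcal E$.

**Step 4: clusters.** Discard $Y_i$ if $R_{Y_i}$ meets $R_{Y_j}$ for some $j\ne i$. By (4), (6) and Lemma 4, the expected number discarded is at most
$$4w^2\,\mathbb E\Bigl[\mathbf 1_{\mathcal E}\sum_y\langle\mathbf 1_{y\in R_x}\rangle^2\Bigr]=O(w^2L^2/s)\,\mathbb E\langle|R_x|\rangle=O(\sigma L^{-K}).$$

The position of each remaining $Y_i$, together with $R_{Y_i}$, forms a cluster. All other positions of $I$ form singleton clusters. Every cluster has size $O(L)$.

Let $A$ consist of $S$ and the positions of those remaining $Y_i$ that satisfy
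$$\mathbb E[f_{Y_i}\mid S\cap R_{Y_i}]\ge\eta/2.$$
Given $X$ and $Y$, the traces of $A$ on the clusters are independent.

As $Y_i$ is good, it is accepted with probability at least $\eta/2$. When $b=2$, the same holds conditionally on $y\in S$ for each $y\in R_{Y_i}$, because $\mathbb E[f_x\mid y\in S]=\mathbb E_{S'}\,g_x(S'\cup\{y\})$. So Lemma 3 applies with $\beta=\Omega(L^{-2})$.

**Step 5: few deletions suffice for $A$.** We prove that
$$\mathbb E\,\mathrm{def}(A)=O(\sigma L^{-K}).\tag{7}$$

First delete the accepted $Y_i$ with $f_{Y_i}(S)<\eta/4$. By Lemma 4 and (4), their expected number is $O(p^K\sigma)$.

Next delete those with $f_{Y_i}(S)\ge\eta/4$ and $\lambda_S(Y_i)<\zeta$. The martingale property of $\lambda$ and Jensen's inequality give, for each $x$,
$$\Pr\bigl[f_x(S)\ge\eta/4,\ \lambda_S(x)<\zeta\bigr]\le\frac4\eta\,\mathbb E\bigl[g_x(S')\mathbf 1_{\lambda_S(x)<\zeta}\bigr]=O(\sqrt\zeta)\Pr[\lambda_S(x)<\zeta].$$
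By (2), the last probability has average $O(F/s)$ over $x$. So the expected number deleted is $O(\sigma L^{-K})$.

It remains to accommodate the $Y_i$ with $\lambda_S(Y_i)\ge\zeta$. Fix $X$ and $S$, with $j=|S|\le s/4$. Generate a fresh sequence $z_1,\dots,z_{w_0}$ with the law of $w_0$ further entries conditioned on $X_S$ alone. Together with $X_S$, it forms a member of $D$.

Let $\mu_l/n$ be the law of $z_l$ given its predecessors. We couple this sequence with $Y$, extended to an infinite independent sequence, as follows.

- At step $l$, with probability $\zeta/4$, inspect the next unused $Y_i$.
- If $\mu_l(Y_i)\ge\zeta/2$, set $z_l=Y_i$. Otherwise declare $Y_i$ *lost*.
- If $z_l$ has not been set, draw it from the residual distribution that gives it law $\mu_l/n$ overall.

This is possible because $(\zeta/4)(2/n)\le\mu_l(x)/n$ whenever $\mu_l(x)\ge\zeta/2$.

Since $\psi(1/2)>1/8$, the conditional probability that step $l$ loses a term with $\lambda_S(Y_i)\ge\zeta$ is at most
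$$\frac\zeta2\bigl\langle\mathbf 1_{\lambda_S\ge\zeta,\ \mu_l<\zeta/2}\bigr\rangle\le4\bigl\langle\lambda_S\,\psi(\mu_l/\lambda_S)\bigr\rangle.$$
The last average is the relative entropy of $\mu_l/n$ with respect to $\lambda_S/n$. It is nonnegative, and its expectation over all $X$ and $z$ is $\kappa_{j+l-1}-\kappa_j$. By (3), the expected number of such lost terms is
$$O(Lw_0^2F/s^2)=O(\sigma L^{1-2K}).$$

Finally, the probability that $|S|>s/4$, or that fewer than $w$ terms are inspected, is $\exp(-\Omega(w))$. In that case delete all $w$ new positions, which adds $O(1)$ to the expectation. Every surviving $Y_i$ occurs among the $z_l$, and (7) follows.

**Step 6: counting.** By Markov's inequality, with probability at least $\varepsilon/40$ the event $\mathcal E$ holds, and both $\mathbb E[\mathrm{def}(A)\mid X,Y]$ and the number discarded in Step 4 are at most $\sigma L^{1-K}$.

Apply Lemma 3, and also delete position $s$. The sequence $(X,Y)$ then forms a member of $D$ after at most $\Gamma$ deletions, for a fixed integer
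$$\Gamma=O(L^{4C_1}\sigma L^{1-K})=O(\sigma/L^3).$$

Each such outcome $(X,Y)$ has probability at most $\exp(F)(1-\alpha)^{-w}n^{-s-w}$. So $\Gamma$ deletions suffice for a uniform sequence of length $s+w$ with probability at least $(\varepsilon/40)\exp(-F)(1-\alpha)^w$.

Put $s'=s+w-\Gamma$. A union bound over the deleted positions gives
$$\Phi(s')\le F+\frac{w\alpha}{1-\alpha}+\Gamma\ln(2n)+O(1)=F+\bigl(b+\varepsilon/2+o(1)\bigr)\frac{wF}s.$$
Since $s'-s=(1-o(1))w$, this is at most $F\bigl(1+(b+\varepsilon)(s'-s)/s\bigr)\le F(s'/s)^{b+\varepsilon}$. ∎

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for $0<\varepsilon<1$, $n\ge n_0(\varepsilon)$ and $k\in[n]$. If a $(b,m)$-closed down-set contains all sets of size $k$, then one of its members misses at most*
$$m\,(\ln n)^C\,(n/k)^{b+\varepsilon}$$
*elements of $V$.*

*Proof.* Put $F(s)=mL^{7K}(s/k)^{b+\varepsilon}$. If $F(n)>n/L$, the empty set suffices. Otherwise $F(s)\le s/L$ for $k\le s\le n$.

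Start from $\Phi(k)=0$ and apply Lemma 5 until the length exceeds $n$. This gives $\Phi(n)\le F(2n)\le8F(n)$.

A Poisson number of uniform draws with mean $n/2$ is at most $n$ with probability at least $1/2$, and produces a $(1-\exp(-1/2))$-random subset of $V$. That subset therefore has cost at most $8F(n)+\ln2$. Apply Lemma 2 to singleton blocks. ∎

## 5. The optimal trade-off and applications

### 5.1. Lower bounds

**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Let $\circ$ be a $d$-tractable AGM operator on fact systems. Put $b=2$ if $d=2$, and $b=1$ if $d\ge3$. For every $\varepsilon>0$ there are infinitely many $n$ such that, for every $k\in[n]$, some $H$ of rank at most two satisfies*
$$\mathrm{opt}(H)\le k\qquad\text{and}\qquad\mathrm{ret}(H)\le n^\varepsilon(n/k)^b.$$

*Proof.* We may assume $d\le3$ and $\varepsilon<1$. By Proposition 2, for infinitely many $n$ all the $D_t$ are $(b,n^{\varepsilon/3})$-closed. Take a large such $n$, and put $t=\lfloor n^\varepsilon(n/k)^b\rfloor$. If $t\ge n$, take $H$ empty.

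Otherwise, suppose that $D_t$ contains all sets of size $k$. Theorem 2, applied with $\varepsilon/3$, gives a member missing at most $t$ elements. This contradicts the first assertion of Proposition 1. So some set of size $k$ lies outside $D_t$, and the second assertion supplies $H$. ∎

Note that efficiency on ternary conflicts forces a failure on binary ones.

**Corollary 1.** *Under the hypotheses of Theorem 3, for every $\varepsilon>0$ and infinitely many $n$, the ratio $(n-\mathrm{ret}(H))/\mathrm{opt}(H)$ reaches $n^{1/2-\varepsilon}$ if $d=2$, and $n^{1-\varepsilon}$ if $d\ge3$. Ratios $\sqrt n$ and $n$, respectively, are attainable on inputs of rank at most $d$.*

*Proof.* Apply Theorem 3 with a small $\varepsilon'\le\varepsilon/3$. Take $k=\lceil n^{1/2+\varepsilon'}\rceil$ if $d=2$, and $k=\lceil n^{2\varepsilon'}\rceil$ otherwise. In both cases $\mathrm{ret}(H)\le n^{1-\varepsilon'}$, so at least $n/2$ facts are lost.

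Conversely, the second operator of Theorem 1 loses at most $\min\{n,k^2\}\le k\sqrt n$ facts when $k=\mathrm{opt}(H)$. The first operator has ratio at most $n$ by (G3). ∎

### 5.2. Revision based on relaxation

The operators of [1] return $T'$ together with $\rho^{k_\varphi}(\varphi)$ for each $\varphi\in T$, where $\rho$ is a relaxation. Their minimality condition minimizes $\sum_\varphi k_\varphi$.

A fact that is no longer entailed must have been relaxed, so $\sum_\varphi k_\varphi\ge n-\mathrm{ret}(H)$. The Hamming dilation used in [1] for propositional and Horn logic sends an atom to a tautology. The least possible sum is therefore $\mathrm{opt}(H)$.

Corollary 1 thus measures how far this minimality condition must be weakened in a tractable AGM operator. On $T_n$, the operators of Theorem 1 attain the bounds within this form, since deleting an atom amounts to dilating it once.

### 5.3. Revision in Horn and description logics

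Theorem 3 applies to all the logics of Example 1. In particular, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, every polynomial-time AGM operator for Horn logic is subject to the bound $n^{1+\varepsilon}/k$.

In $\mathcal{EL}$ with $\bot$, take the facts $a:A_v$, and let $\delta_e$ be the inclusion $\sqcap_{v\in e}A_v\sqsubseteq\bot$. This is not a fact system, because inclusions also constrain other individuals. Theorem 3 nevertheless holds for AGM operators that always return $N_H$ together with a subset of $T_n$, and do so in polynomial time for rank at most $d$.

To see this, let $c$ record the retained assertions. A consistent base of this form entails no other facts, so (G5) and (G6) give (1). The rest of the proof is unchanged.

## 6. Related work

The framework, and the question of a compromise between minimality and the supplementary postulates, come from [1]. Falakh, Rudolph and Sauerwald [10] characterize AGM revision in arbitrary Tarskian logics, where the underlying preferences need not be transitive. Proposition 1 uses only (1), which is the choice-theoretic axiom of independence of irrelevant alternatives.

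Eiter and Gottlob [9] and Nebel [16] determine the complexity of particular revision schemes. Greedy revision along a fixed order is a known tractable AGM scheme for Horn bases [16], and Delgrande and Peppas [8] give other tractable Horn operators. Theorem 3 concerns all tractable AGM operators on fact systems at once.

The closest conceptual predecessor is Camara's work [5] on the incompatibility of tractability, expected-utility rationality and approximate optimality. The use of shattering to derive hardness from a coherence requirement is due to Papadimitriou, Schapira and Singer [17] in mechanism design, and was extended to larger alphabets in [7]. Proposition 2 follows that idea. On its own it gives only a constant-factor gain, and the exponents come from Section 4.

Several other ingredients have known sources. Definition 3 is an approximate form of the closure properties used in constraint satisfaction [19]. Lemma 4 adapts Friedgut's junta argument [13] and Bonami's tensorization [4]. Inequality (3) is the conditioning argument of correlation rounding [18]. The hashing in Theorem 1 is in the spirit of color-coding [3], and the third operator there is the classical approximation algorithm for hitting sets.

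## 7. Conclusion

We constructed efficient AGM operators with explicit guarantees of minimal change, and proved that their exponents are optimal on fact systems unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. The supplementary postulates square the loss for binary conflicts. For ternary conflicts, they leave essentially only the pigeonhole guarantee.

Two questions remain. The first is whether the factors $n^\varepsilon$ can be made polylogarithmic under stronger hardness assumptions. The second concerns languages that can express only binary conflicts. Proposition 1 applies the postulates to larger conflicts, so Theorem 3 does not cover every operator in such languages.
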